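\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ehat}{\widehat{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pie}{{\pi^{e}}}
\newcommand{\pib}{{\pi^{b}}}
\newcommand{\Ot}{\tilde{O}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Statistically Efficient Policy Evaluation in Offline RL with Linear $q^\pi$-Realizability and Concentrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

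\begin{document}
\maketitle

\begin{abstract}
\citet{tkachuk2026} proved that a policy can be evaluated to accuracy $\epsilon$ from $\Ot(C^5H^7d^3/\epsilon^2)$ offline trajectories of length $H$, provided that every policy has a $q$-function linear in $d$ known features, the concentrability coefficient is $C$, and the behavior policy is known.
We give a short, elementary proof of this guarantee, using a new learner that needs $\Ot(C^2H^6d/\epsilon^2)$ trajectories.
Its estimate is the value of a finite game in which two players propose $q$-functions stage by stage.
The analysis rests on a fact about two intervals, two telescoping sums, and Hoeffding's inequality.
The same proof shows that the behavior policy may be unknown, that the function class may be nonlinear, and that single transitions from the stage marginals of the behavior policy can replace trajectories.
\end{abstract}

\section{Introduction and Overview of Results}\label{sec:intro}

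Offline policy evaluation asks for the value of one policy, given data collected by another.
In a large Markov decision process (MDP) one hopes for a sample size that does not grow with the number of states.
Two natural assumptions are that the data covers whatever a policy can reach (\emph{concentrability}) and that a known class contains the $q$-function of every policy (\emph{$q^\pi$-realizability}).
For general data distributions they are not enough \citep{foster2022}.
Nor is it enough to observe whole trajectories, if only the $q$-function of the evaluation policy is realizable \citep{jia2024}.

Trajectories, concentrability and linear $q^\pi$-realizability together do suffice.
\citet{tkachuk2024} showed this for policy optimization, and \citet[Theorem~1]{tkachuk2026} showed it for policy evaluation with a known behavior policy.
Both proofs build on the state skipping method of \citet{weisz2023}.
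They describe the skipped states through optimal designs, prove Bellman completeness for a modified MDP, and control nested least-squares confidence sets over all modifications.

The simplest earlier proof of the evaluation result that we know is due to \citet{zhao2026}.
They run ridge regression backward on returns corrected by shrunken advantage estimates.
Their analysis needs confidence intervals for ridge predictions, a martingale bound for the corrected returns, and a bound on expected leverage.
Moreover, each regression is known to be well specified only when the later intervals are valid.
They therefore split the data into $H$ blocks and couple the learner to an auxiliary recursion.
\citet{zheng2026} gives a related regression learner for policy optimization, also based on pointwise confidence bounds.

Our proof needs none of these steps (see Table~\ref{tab:proofs}).
It compares only \textbf{two} candidate $q$-functions at a time, which removes the need for pointwise confidence bounds.
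The argument is deterministic except for one application of Hoeffding's inequality with a union bound, and linearity serves only to count the candidates.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llp{7.6cm}@{}}
\toprule
Proof & Sample size & Main tools\\
\midrule
\citet{tkachuk2026} & $C^5H^7d^3/\epsilon^2$ & optimal design, completeness after skipping, nested confidence sets, covering, elliptical potential\\
\citet{zhao2026} & $CH^6d/\epsilon^2$ & ridge confidence intervals, martingale and leverage bounds, sample splitting, coupling\\
Theorem~\ref{thm:eval} & $C^2H^6d/\epsilon^2$ & Hoeffding's inequality on a finite cover\\
Theorem~\ref{thm:sharp} & $CH^6d/\epsilon^2$ & Bernstein's inequality on a finite cover\\
\bottomrule
\end{tabular}
\caption{Proofs that policy evaluation is statistically efficient under Assumptions~\ref{ass:real}--\ref{ass:conc}. Logarithmic factors are omitted. Only the first row needs a known behavior policy, and only the first two need whole trajectories.}
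\label{tab:proofs}
\end{table}

Like \citet{zhao2026}, we obtain the guarantee of \citet{tkachuk2026} with a different learner, and we do not reanalyze the original one.
Our learner, like the original, is not computationally efficient.
The learner of \citet{zhao2026} is efficient, and it needs realizability for only a subclass of policies.

Several of our ingredients are borrowed.
Mixing a best and a worst action to exploit $q^\pi$-realizability goes back to \citet{weisz2023}.
\citet{zheng2026} and \citet{zhao2026} construct, backward in time, a policy that appears only in the analysis, and so do we.
Value functions are compared in pairs by \citet{xie2021} and \citet{liu2025}, and testing a pair by the sign of its difference is the Scheff\'e test \citep{devroye2001}.
Scores built from weighted Bellman errors appear in \citet{uehara2020}, and refereeing two players of whom one is honest is the idea of \citet{feige1997}.
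Our two telescoping sums are forms of the performance difference lemma \citep{kakade2002} and of the non-expansiveness of on-policy backups \citep{tsitsiklis1997}.
What we believe to be new is the pairwise rule~\eqref{eq:uw} and the game built on it.

Sections~\ref{sec:setting} and~\ref{sec:results} give the setting and the theorems, and Section~\ref{sec:learner} describes the learners.
The main theorem is proved in Appendix~\ref{app:eval}.

\section{Problem Setting}\label{sec:setting}

The setting is that of \citet{tkachuk2026}.

\textbf{Notation:}
Write $[H]=\{1,\dots,H\}$ and let $\|\cdot\|_\infty$ be the supremum norm.
For a closed interval $I$, let $\clip_I(x)$ be the point of $I$ nearest to $x$.
The word ``between'' includes the endpoints, in either order.
We set $\sgn(0)=0$.

The MDP has a finite action set $\cA$ and a finite state space split into disjoint stages $\cS_1=\{s_1\},\cS_2,\dots,\cS_{H+1}$.
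At stage $h\in[H]$, taking action $A_h$ in state $S_h\in\cS_h$ produces a reward $R_h\in[0,1]$ and a state $S_{h+1}\in\cS_{h+1}$, whose law given the past depends only on $(S_h,A_h)$.
Stage $H+1$ consists of a single terminal state, where all value functions and all candidates for them are zero.

A policy $\pi$ is memoryless: it assigns a distribution $\pi(\cdot\mid s)$ over actions to each state.
We write $\E_\pi$ for expectation over a trajectory that starts at $s_1$ and follows $\pi$.
For a function $f$ of states and actions, $f_h$ is its restriction to stage $h$, and $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$.
The value functions of $\pi$ take values in $[0,H]$ and are determined by
\begin{equation}\label{eq:bellman}
q^\pi(s,a)=\E[R_h+v^\pi(S_{h+1})\mid S_h=s,A_h=a],\qquad v^\pi(s)=q^\pi(s,\pi).
\end{equation}
In particular, $q^\pi_h$ depends on $\pi$ only through the stages after $h$.
The value functions of an optimal policy are denoted by $q^\star$ and $v^\star$.

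\subsection{Assumptions and Objective}

The learner knows a feature map $\phi$ into $\mathbb R^d$ with $\|\phi(s,a)\|_2\le L_1$, as well as the constants $L_1,L_2>0$ and $C\ge1$.

\begin{assumption}[$q^\pi$-Realizability]\label{ass:real}
For every policy $\pi$ and $h\in[H]$, there is a $\theta\in\mathbb R^d$ with $\|\theta\|_2\le L_2$ such that $q^\pi_h=\langle\phi,\theta\rangle$ on $\cS_h\times\cA$.
\end{assumption}

\begin{assumption}[Trajectory Data]\label{ass:data}
The data consists of $n$ independent trajectories that start at $s_1$ and follow a behavior policy $\pib$.
\end{assumption}

\begin{assumption}[Concentrability]\label{ass:conc}
For every policy $\pi$, stage $h\in[H]$ and pair $(s,a)$, the probability that $(S_h,A_h)=(s,a)$ under $\pi$ is at most $C$ times its probability under $\pib$.
\end{assumption}

In policy evaluation the learner is given a fixed policy $\pie$ and must estimate $v^\pie(s_1)$.
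In policy optimization it must return a policy whose value at $s_1$ is close to $v^\star(s_1)$.
The symbol $\Ot$ suppresses logarithmic factors in $1/\epsilon,1/\delta,H,d,C,L_1,L_2$.

\section{Results}\label{sec:results}

The main theorem gives the guarantee of \citet[Theorem~1]{tkachuk2026} with fewer trajectories and without access to $\pib$ (proof: Appendix~\ref{app:eval}).

\begin{theorem}[Policy Evaluation]\label{thm:eval}
Suppose that Assumptions~\ref{ass:real}--\ref{ass:conc} hold. Fix a policy $\pie$, $\epsilon>0$ and $\delta\in(0,1)$. If
\[
n\ \ge\ \frac{144\,C^2H^6}{\epsilon^2}\left(4d\log\Big(1+\frac{24CH^2L_1L_2}{\epsilon}\Big)+\log\frac{2H}{\delta}\right),
\]
then the output $\hat v$ of Algorithm~\ref{alg:eval} satisfies $|\hat v-v^\pie(s_1)|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

We also record two by-products, neither of which is needed for Theorem~\ref{thm:eval}.
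The first improves the bound $\Ot(C^3H^7d^3/\epsilon^2)$ of \citet[Theorem~2]{tkachuk2026} (proof: Appendix~\ref{app:opt}).

\begin{theorem}[Policy Optimization]\label{thm:opt}
Under Assumptions~\ref{ass:real}--\ref{ass:conc}, $\Ot(C^2H^6d/\epsilon^2)$ trajectories suffice for the policy $\hat\pi$ of Section~\ref{sec:optlearner} to satisfy $v^\star(s_1)-v^{\hat\pi}(s_1)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The second shows that the method also reaches the rate of \citet{zhao2026} (proof: Appendix~\ref{app:sharp}).

\begin{theorem}[Linear Dependence on $C$]\label{thm:sharp}
Under Assumptions~\ref{ass:real}--\ref{ass:conc}, the variant~\eqref{eq:variant} of Algorithm~\ref{alg:eval} achieves the conclusion of Theorem~\ref{thm:eval} with $\Ot(CH^6d/\epsilon^2)$ trajectories.
\end{theorem}

\section{Learners and Background}\label{sec:learner}

Section~\ref{sec:background} recalls two known observations.
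Section~\ref{sec:pair} introduces the pairwise rule, and the last two subsections define the learners.

\subsection{What $q^\pi$-Realizability Provides}\label{sec:background}

The first observation is that finitely many candidates approximate all $q$-functions.
Given $\xi>0$, let $\Theta$ be a maximal subset of the ball $\{\|\theta\|_2\le L_2\}$ whose points are more than $\xi/L_1$ apart.
The balls of radius $\xi/(2L_1)$ around these points are disjoint, so comparing volumes gives
\[
|\Theta|\le N:=(1+2L_1L_2/\xi)^d .
\]
Let $\cN_h$ consist of the functions $\clip_{[0,H]}\langle\phi,\theta\rangle$ on $\cS_h\times\cA$, for $\theta\in\Theta$.
By maximality, every point of the ball is within $\xi/L_1$ of $\Theta$.
Clipping does not increase the distance to a number in $[0,H]$, so Assumption~\ref{ass:real} yields
\begin{equation}\label{eq:cover}
\min_{f_h\in\cN_h}\|f_h-q^\pi_h\|_\infty\le\xi\qquad\text{for every policy $\pi$ and every $h\in[H]$.}
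\end{equation}
Assumption~\ref{ass:real} will not be used again.

The second observation concerns the interval
\[
I_f(s)=\big[\min\nolimits_a f(s,a),\ \max\nolimits_a f(s,a)\big].
\]
It contains $f(s,\pi)$ for every $\pi$. Conversely, each of its points has this form, for a mixture of a minimizing and a maximizing action.
So if $f$ is the $q$-function of a policy, we may back up \emph{any} choice of next-state values from these intervals, and the result is again the $q$-function of a policy.

\subsection{Comparing Two Candidates}\label{sec:pair}

Let $f$ and $g$ be two candidate $q$-functions.
Backing up $f(s,\pie)$ and $g(s,\pie)$ can magnify their average disagreement on the data at every stage, since $\pie$ may favor actions that $\pib$ rarely takes.
We instead move these two numbers toward each other, each within its own interval, until they meet or can go no further:
\begin{equation}\label{eq:uw}
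w(s)=\clip_{I_g(s)}\big(f(s,\pie)\big),\qquad u(s)=\clip_{I_f(s)}\big(w(s)\big).
\end{equation}
We use $u$ as the state value for $f$, and $w$ as the state value for $g$.
Both depend on the pair $(f,g)$, and both vanish at the terminal state.
The rule has three properties (proof: Appendix~\ref{app:eval}).

\begin{lemma}[Two intervals]\label{lem:intervals}
At every state $s$:
\begin{enumerate}
\item[(a)] $u(s)\in I_f(s)$ and $w(s)\in I_g(s)$;
\item[(b)] $u(s)$ and $w(s)$ lie between $f(s,\pie)$ and $g(s,\pie)$;
\item[(c)] $|u(s)-w(s)|\le|f(s,a)-g(s,a)|$ for \textbf{every} action $a$.
\end{enumerate}
\end{lemma}

Part (a) keeps the backups realizable.
Part (b) says that we depart from $\pie$ only as far as the candidates disagree.
Part (c) prevents the disagreement from being magnified, whichever actions $\pib$ takes.

\subsection{A Learner for Policy Evaluation}\label{sec:evallearner}

Two players, Max and Min, move through the stages $h=H,\dots,1$, each seeing all previous moves.
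At stage $h$, Max picks $f_h\in\cN_h$ and then Min picks $g_h\in\cN_h$.
We call the resulting pair $(f,g)$ a \emph{play}.
Given a play and a trajectory, define the disagreement and the two temporal difference errors at stage $h\in[H]$:
\begin{align*}
\Delta_h&=f(S_h,A_h)-g(S_h,A_h),\\
Z^f_h&=R_h+u(S_{h+1})-f(S_h,A_h),\\
Z^g_h&=R_h+w(S_{h+1})-g(S_h,A_h).
\end{align*}
Set $\Delta_{H+1}=0$, and let $\Ehat$ denote the average over the $n$ trajectories.
Min pays Max the score
\begin{equation}\label{eq:score}
J(f,g)=m+C\sum_{h=1}^H h\,\Ehat[\ell_h],
\quad\text{where}\quad
m=\frac{f(s_1,\pie)+g(s_1,\pie)}{2},\quad
\ell_h=\sgn(\Delta_h)\,(Z^f_h+Z^g_h).
\end{equation}
Here $m$ averages the two players' estimates of $v^\pie(s_1)$.
The term $\ell_h$ rewards the player whose prediction is closer to the observed target $R_h+\frac12(u+w)(S_{h+1})$.
The learner returns the value of this game.

\begin{algorithm}[H]
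\caption{Evaluation by a two-player game}\label{alg:eval}
\begin{algorithmic}[1]
\Require accuracy $\epsilon$, constants $C,L_1,L_2$, features $\phi$, policy $\pie$, and the $n$ trajectories
\State Form $\cN_1,\dots,\cN_H$ with $\xi=\epsilon/(12CH^2)$.
\State \Return $\displaystyle\hat v=\max_{f_H\in\cN_H}\ \min_{g_H\in\cN_H}\ \cdots\ \max_{f_1\in\cN_1}\ \min_{g_1\in\cN_1}J(f,g)$
\end{algorithmic}
\end{algorithm}

The idea of the analysis is that either player can play honestly, reporting the true $q$-function of the policy that~\eqref{eq:uw} assigns to that player.
The opponent can then pull $m$ away from $v^\pie(s_1)$ only by disagreeing, and loses at least as much through the terms $\ell_h$.

\subsection{A Learner for Policy Optimization}\label{sec:optlearner}

Let $\Pi_{\cN}$ be the set of deterministic policies that, at each stage $h$, are greedy for some element of $\cN_h$, with ties broken by a fixed rule.
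Run Algorithm~\ref{alg:eval} with accuracy $\epsilon/3$ on each of them, using the same data and the same sets $\cN_h$ throughout.
Return a policy $\hat\pi$ with the largest estimate.

\appendix

\section{Analysis of the Evaluation Learner}\label{app:eval}

\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
We suppress $s$ in $u,w,I_f,I_g$, and put $x=f(s,\pie)\in I_f$ and $y=g(s,\pie)\in I_g$.
Part (a) holds by definition.
Clipping a number to an interval gives a point between that number and any point of the interval.
Hence $w$ is between $x$ and $y$, and $u$ is between $w$ and $x$, which proves (b).

Part (c) is trivial if $u=w$.
If $u<w$, then clipping moved $w$ down, so $u=\max I_f$.
Also $x\le u<w$, so clipping moved $x$ up and $w=\min I_g$.
Thus $0<w-u\le g(s,a)-f(s,a)$ for every $a$.
The case $u>w$ is the mirror image.
\end{proof}

By Lemma~\ref{lem:intervals}(a), every play has policies $\pi^f$ and $\pi^g$ with
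\[
f(s,\pi^f)=u(s)\quad\text{and}\quad g(s,\pi^g)=w(s)\qquad\text{for all }s.
\]
We select them by a fixed rule, so that their action distributions at stage $h$ depend on the play only through $(f_h,g_h)$.

\begin{definition}
A play is \emph{honest for Max} if $\|f-q^{\pi^f}\|_\infty\le\xi$, and \emph{honest for Min} if $\|g-q^{\pi^g}\|_\infty\le\xi$.
\end{definition}

\begin{lemma}[Either player can be honest]\label{lem:game}
For any score function, the value of the game is at least the score of some play that is honest for Max, and at most the score of some play that is honest for Min.
\end{lemma}

\begin{proof}
When the game reaches stage $h$, the moves already made determine $\pi^f$ at all stages after $h$, and therefore determine $q_h^{\pi^f}$.
By~\eqref{eq:cover}, Max can pick $f_h\in\cN_h$ within $\xi$ of this function.
Let Max do so at every stage while Min replies optimally.
The resulting play is honest for Max, and its score is at most the value of the game.
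The second claim follows in the same way, with Min picking $g_h$ within $\xi$ of $q_h^{\pi^g}$ and Max playing optimally.
\end{proof}

These strategies depend on the unknown MDP, but only their existence matters.
Next we show that one honest player ties $m$ to the true value, up to the disagreement between the players.

\begin{lemma}[Consequences of honesty]\label{lem:honest}
If a play is honest for Max, then $|\E[Z^f_h\mid S_h,A_h]|\le2\xi$ for all $h\in[H]$, and
\begin{equation}\label{eq:bias}
|m-v^\pie(s_1)|\le2H\xi+\sum_{h=1}^H\E_\pie|\Delta_h|.
\end{equation}
If it is honest for Min, the same holds with $Z_h^g$ in place of $Z_h^f$.
\end{lemma}

\begin{proof}
Suppose the play is honest for Max.
Then $f$ is within $\xi$ of $q^{\pi^f}$, so $u=f(\cdot,\pi^f)$ is within $\xi$ of $v^{\pi^f}$.
The Bellman equation~\eqref{eq:bellman} for $\pi^f$ gives the first claim, at every state-action pair.
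Next, along every trajectory,
\[
\sum_{h=1}^HR_h-m=\sum_{h=1}^HZ^f_h+\big[f(S_1,A_1)-m\big]+\sum_{h=2}^H\big[f(S_h,A_h)-u(S_h)\big].
\]
Apply $\E_\pie$.
The left side becomes $v^\pie(s_1)-m$, and the first sum on the right contributes at most $2H\xi$ in absolute value.
In the bracket for stage $h$, we may replace $f(S_h,A_h)$ by $f(S_h,\pie)$.
The number subtracted from it lies between $f(S_h,\pie)$ and $g(S_h,\pie)$, by the definition of $m$ or by Lemma~\ref{lem:intervals}(b).
So this bracket contributes at most $\E_\pie|f(S_h,\pie)-g(S_h,\pie)|\le\E_\pie|\Delta_h|$ in absolute value, which proves~\eqref{eq:bias}.
For Min, exchange $(f,u)$ and $(g,w)$ throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Put $\iota=\log(2HN^4/\delta)$. The hypothesis on $n$ says exactly that $n\ge H^2\iota/\xi^2$.
We have $|\ell_h|\le4H$, and $\ell_h$ depends on the play only through $(f_h,g_h,f_{h+1},g_{h+1})$, which takes at most $N^4$ values.
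By Hoeffding's inequality (Lemma~\ref{lem:conc}) and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\big|\Ehat[\ell_h]-\E_\pib[\ell_h]\big|\le4H\sqrt{2\iota/n}\le6\xi\qquad\text{for all plays and all }h\in[H].
\end{equation}
Assume this event. Fix a play, and write $\sigma_h=\sgn(\Delta_h)$ and $e_h=\E_\pib|\Delta_h|$, so that $e_{H+1}=0$.
By the definitions and Lemma~\ref{lem:intervals}(c),
\begin{equation}\label{eq:key}
Z^g_h-Z^f_h=\Delta_h-(u-w)(S_{h+1}),\qquad |(u-w)(S_{h+1})|\le|\Delta_{h+1}|.
\end{equation}
Consequently $\E_\pib[\sigma_h(Z^g_h-Z^f_h)]\ge e_h-e_{h+1}$.

Suppose the play is honest for Max.
Since $\ell_h=\sigma_h(Z^g_h-Z^f_h)+2\sigma_hZ^f_h$ and $\sigma_h$ is a function of $(S_h,A_h)$, Lemma~\ref{lem:honest} and~\eqref{eq:event} give
\[
\Ehat[\ell_h]\ge e_h-e_{h+1}-10\xi .
\]
Now $\sum_hh(e_h-e_{h+1})=\sum_he_h$ and $\sum_hh\le H^2$, while $\E_\pie|\Delta_h|\le Ce_h$ by Assumption~\ref{ass:conc}.
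Together with~\eqref{eq:bias}, this yields
\[
J(f,g)-v^\pie(s_1)\ \ge\ \Big(-2H\xi-C\sum_{h=1}^He_h\Big)+\Big(C\sum_{h=1}^He_h-10CH^2\xi\Big)\ \ge\ -12CH^2\xi=-\epsilon .
\]
If instead the play is honest for Min, write $-\ell_h=\sigma_h(Z^g_h-Z^f_h)-2\sigma_hZ^g_h$.
The same steps give $-\Ehat[\ell_h]\ge e_h-e_{h+1}-10\xi$, and then $v^\pie(s_1)-J(f,g)\ge-\epsilon$.
By Lemma~\ref{lem:game}, $|\hat v-v^\pie(s_1)|\le\epsilon$.
\end{proof}

\begin{remark}[What the proof uses]
Each assumption can be weakened without changing the argument.
\begin{enumerate}
\item The sets $\cN_h$ may be any sets of at most $N$ functions with values in $[0,H]$ that satisfy~\eqref{eq:cover}.
With probability at least $1-\delta$, the error is then at most $12CH^2\xi$ whenever $n\ge H^2\xi^{-2}\log(2HN^4/\delta)$.
This covers nonlinear and misspecified classes.
\item The data enters only through~\eqref{eq:event}.
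It is therefore enough to have, for each $h$, $n$ independent tuples distributed as $(S_h,A_h,R_h,S_{h+1})$ under $\pib$.
A remark in \citet[Section~4.2]{tkachuk2026} suggests that such data would probably not suffice.
There is no conflict with \citet{foster2022}, whose data distributions are not of this form \citep[see][Section~2.2]{jia2024}.
\item Assumption~\ref{ass:conc} is needed only for $\pi=\pie$.
\end{enumerate}
\end{remark}

\section{Analysis of the Optimization Learner}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Here $\xi=\epsilon/(36CH^2)$. Take $n\ge H^2\xi^{-2}\log(2HN^5/\delta)$, a threshold that is $\Ot(C^2H^6d/\epsilon^2)$.
The variable $\ell_h$ depends on the evaluated policy only through stage $h+1$, where $\Pi_\cN$ offers at most $N$ choices.
So with probability at least $1-\delta$, the bound $6\xi$ in~\eqref{eq:event} holds for all policies in $\Pi_\cN$ at once.
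The proof of Theorem~\ref{thm:eval} then shows that all their estimates are accurate to $\epsilon/3$.
Hence $v^{\hat\pi}(s_1)\ge v^\pi(s_1)-2\epsilon/3$ for every $\pi\in\Pi_\cN$.

By~\eqref{eq:cover}, some $\pi\in\Pi_\cN$ is greedy for a function within $\xi$ of $q^\star$.
It satisfies $v^\star(s)-q^\star(s,\pi)\le2\xi$ at every state.
Telescoping with~\eqref{eq:bellman} gives
\[
v^\star(s_1)-v^\pi(s_1)=\sum_{h=1}^H\E_\pi\big[v^\star(S_h)-q^\star(S_h,A_h)\big]\le2H\xi\le\epsilon/3 .\qedhere
\]
\end{proof}

\section{Linear Dependence on the Concentrability Coefficient}\label{app:sharp}

The variant weights the errors by $\Delta_h$ rather than by its sign. It runs Algorithm~\ref{alg:eval} with
\begin{equation}\label{eq:variant}
\xi=\frac{\epsilon}{70\sqrt C H^2},\qquad
\ell_h=\Delta_h(Z^f_h+Z^g_h),\qquad
J(f,g)=m+\frac{\sqrt C}{H\xi}\sum_{h=1}^Hh\,\Ehat[\ell_h].
\end{equation}
Lemmas~\ref{lem:intervals}, \ref{lem:game} and~\ref{lem:honest} and equation~\eqref{eq:key} are unaffected.

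\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\iota=\log(2HN^4/\delta)$ and take $n\ge H^2\iota/\xi^2$, a threshold that is $\Ot(CH^6d/\epsilon^2)$.
Now write $e_h=(\E_\pib\Delta_h^2)^{1/2}$.
Then $|\ell_h|\le4H^2$ and $\E_\pib\ell_h^2\le16H^2e_h^2$.
By Bernstein's inequality (Lemma~\ref{lem:conc}) and a union bound, with probability at least $1-\delta$,
\[
\big|\Ehat[\ell_h]-\E_\pib[\ell_h]\big|\le6\xi e_h+6\xi^2\qquad\text{for all plays and all }h\in[H].
\]
By~\eqref{eq:key}, $\Delta_h(Z_h^g-Z_h^f)\ge\Delta_h^2-|\Delta_h\Delta_{h+1}|\ge\frac12(\Delta_h^2-\Delta_{h+1}^2)$.
In a play that is honest for Max, Lemma~\ref{lem:honest} gives $|\E_\pib[2\Delta_hZ_h^f]|\le4\xi e_h$, and so
\[
\Ehat[\ell_h]\ge\tfrac12(e_h^2-e_{h+1}^2)-10\xi e_h-6\xi^2 .
\]
Jensen's inequality and Assumption~\ref{ass:conc} give $\E_\pie|\Delta_h|\le\sqrt C e_h$.
Summing as before and using~\eqref{eq:bias},
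\[
J(f,g)-v^\pie(s_1)\ \ge\ -2H\xi+\frac{\sqrt C}{H\xi}\sum_{h=1}^H\Big(\tfrac12e_h^2-11H\xi e_h-6H\xi^2\Big).
\]
Completing the square shows that each summand is at least $-67H^2\xi^2$.
The right side is therefore at least $-69\sqrt CH^2\xi\ge-\epsilon$.
In a play that is honest for Min, the same bounds hold for $-\Ehat[\ell_h]$ and for $v^\pie(s_1)-J(f,g)$.
Lemma~\ref{lem:game} finishes the proof.
\end{proof}

\section{Useful Results}

The only outside results we use are two textbook inequalities \citep[Chapter~2]{boucheron2013}. Theorem~\ref{thm:eval} needs only the first.

\begin{lemma}[Hoeffding's and Bernstein's inequalities]\label{lem:conc}
Let $\bar X$ be the average of $n$ independent copies of a random variable $X$ with $|X|\le B$, and let $\iota>0$.
Each of the following holds with probability at least $1-2e^{-\iota}$:
\[
|\bar X-\E X|\le B\sqrt{\frac{2\iota}{n}},
\qquad\qquad
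|\bar X-\E X|\le\sqrt{\frac{2\iota\,\E X^2}{n}}+\frac{4B\iota}{3n}.
\]
\end{lemma}

\end{document}
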